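# Rounding Convex Distance Operator Transport: Sharp Noise and Accuracy Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex Distance Operator Transport (CDOT) returns a soft plan, which a linear assignment step turns into a matching. Its existing guarantee controls only the risk of the plan. We determine, up to logarithms, how far such a guarantee can be extended to the matching. Consider $n$ random points in $\mathbb R^d$, $d\ge3$, and a copy perturbed by Gaussian noise of size $\sigma$. We assume an asymmetry condition, which we verify for every Gaussian law with distinct covariance eigenvalues. If $\sigma\ll n^{-1/d}$ and $\varepsilon\ll n^{-4/d}$, every $\varepsilon$-optimal plan rounds to an almost entirely correct matching. Neither exponent can be improved. The first is the information-theoretic limit, and for the second we construct plans of cost $n^{-4/d}$ whose rounding is almost entirely wrong. The optimal value has order $\sigma^2n^{-2/d}$, polynomially below the cost of the true matching. Asymmetry cannot be dropped from the guarantee on the plan: for isotropic Gaussian points and $\sigma=n^{-\beta}$, $0<\beta<1/6$, every optimal plan puts vanishing mass on the true pairs.

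## 1. Introduction

Chung, Song, Kim and Park (2026) introduced CDOT as a convex alternative to the Gromov–Wasserstein (GW) problem. On two point clouds of equal size, its structural term is $\|AT-TB\|_F^2$, where $A,B$ are normalized distance matrices and $T$ is doubly stochastic. Their Theorem 5.6 bounds the excess risk by an optimization error plus a statistical error, which has order $n^{-1/d}$ in $\mathbb R^d$. They obtain hard correspondences by rounding $T$ through a linear assignment problem. This step has no guarantee, and they suggest that GW may be preferable for pointwise matching.

There is a reason to expect a loss. Neighboring sample points are at distance about $h=n^{-1/d}$. GW penalizes individual displacements, whereas CDOT sees only their conditional means to first order. We show that a plan can displace almost every point and still cost only $h^4$. The true matching costs $\sigma^2$, so comparing the optimum with the truth cannot certify recovery beyond $\sigma=h^2$.

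Nevertheless, CDOT recovers the matching up to $\sigma=h$. Moving a small fraction of mass to nearby points cancels the noise in the conditional means in both directions, which lowers the cost to $\sigma^2h^2$. Table 1 summarizes the results.

**Table 1.** CDOT on a noisy copy of a point cloud, ignoring logarithms.

| Law | Regime | Conclusion |
|---|---|---|
| Asymmetric | $\sigma\ll n^{-1/d}$ | The optimal value is $\sigma^2n^{-2/d}$ |
| Asymmetric | $\sigma\ll n^{-1/d}$, $\varepsilon\ll n^{-4/d}$ | Every $\varepsilon$-optimal plan rounds almost correctly |
| Asymmetric | $\sigma\le n^{-1/d}$, $\varepsilon\gg n^{-4/d}$ | Some $\varepsilon$-optimal plan rounds almost entirely wrongly |
| Asymmetric | $\sigma\gg n^{-1/d}$ | Every method fails |
| Isotropic Gaussian | $n^{-1/6}\ll\sigma\ll1$ | Every optimal plan has vanishing mass on the truth |

Our contributions are the following.

- **Optimal noise tolerance.** The unregularized convex program attains the information-theoretic exponent, without features or seeds.
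- **An accuracy barrier.** To certify the matching through the objective value, accuracy $n^{-4/d}$ is necessary and sufficient.
- **A symmetry barrier.** For isotropic Gaussian data in dimension $d\ge7$, the optimal plan loses the matching at a polynomially suboptimal noise level.

Section 2 gives the model and earlier work. Sections 3 and 4 treat asymmetric and isotropic laws, and Section 5 discusses limitations. The appendices contain the proofs.

## 2. Preliminaries

### 2.1 Notations

Fix $d\ge3$ and a law $\mu$ on $\mathbb R^d$ with density $\rho$. Let $x_1,\dots,x_n\sim\mu$ and $z_1,\dots,z_n\sim N(0,I_d)$ be independent, and set
$$y_i=x_i+\sigma z_i,\qquad A_{ij}=|x_i-x_j|/n,\qquad B_{ij}=|y_i-y_j|/n .$$
Only $A$ and $B$ are observed, after a uniformly random relabeling of the second cloud. Since CDOT is equivariant, we analyze it in the labeling where the true matching is the identity.

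A *plan* is a doubly stochastic matrix $T$, corresponding to the coupling $T/n$. With fusion weight $\alpha=1$, CDOT minimizes
$$\mathcal R(T)=\|E(T)\|_F^2,\qquad E(T)=AT-TB .$$
Write $\mathcal R^\star$ for the minimum. A plan is *$\varepsilon$-optimal* if $\mathcal R(T)\le\mathcal R^\star+\varepsilon$. A *rounding* of $T$ is a permutation matrix $P$ maximizing $\operatorname{tr}(P^\top T)$. The *overlap* $\operatorname{ov}(T)=\operatorname{tr}(T)/n$ is the mass on true pairs. The GW cost is
$$\mathcal R_{\rm GW}(T)=n^{-2}\sum_{i,j,k,l}T_{ij}T_{kl}\big(|x_i-x_k|-|y_j-y_l|\big)^2 .$$
By Theorem 3.7 of Chung et al., $\mathcal V=\mathcal R_{\rm GW}-\mathcal R$ is the dispersion of the plan.

Throughout, $h=n^{-1/d}$ and $L=\log n$. We write $a\lesssim b$ if $a\le L^Cb$ for large $n$, where $C$ depends only on $\mu$ and on any fixed function under discussion. The symbols $O(\cdot)$ and $\asymp$ hide constants only. "W.h.p." means with probability tending to one. Norms $\|\cdot\|_p$ and the inner product $\langle\cdot,\cdot\rangle_n$ on $\mathbb R^n$ use the uniform probability measure. Matrices act on families of vectors by $(Ty)_i=\sum_kT_{ik}y_k$.

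### 2.2 Related Work

Minimizing $\mathcal R$ is the Birkhoff relaxation of graph matching. Aflalo et al. (2015) prove exactness and stability under spectral conditions. Lyzinski et al. (2016) show that the planted permutation typically does not minimize it for correlated random graphs. For correlated Gaussian Wigner matrices, Varma et al. (2025) and Massoulié et al. (2026) locate the noise level at which the minimizer ceases to be close to the truth. That level is far below the information-theoretic limit. Fan et al. (2023) analyze a regularized relaxation without positivity constraints. These probabilistic results concern independent edges and do not cover distance matrices.

The threshold $n^{-1/d}$ for geometric planted matching is known. For isotropic Gaussian points, see Kunisky and Niles-Weed (2022) when coordinates are observed, and Wang et al. (2022) when only distances or inner products are observed. Gong and Li (2024) analyze a spectral algorithm, and Even et al. (2024) use a convex relaxation as an initialization. We know of no earlier sharp noise or accuracy exponent for the Birkhoff relaxation in a fixed-dimensional geometric model.

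Several of our tools have earlier sources. Tree functions are the standard invariants of fractional isomorphism (Grebík and Rocha, 2022; Böker, 2021). Conditional-mean costs belong to weak optimal transport (Gozlan et al., 2017). Our decomposition into piecewise affine functions follows Alpert (1993), and multiscale constructions of matchings go back to Ajtai et al. (1984). The new ingredient is a nonnegative perturbation of a plan that corrects both conditional means at once (Lemma A.1).

## 3. Recovery by Rounding

### 3.1 Assumptions

Let $Df(x)=\int|x-x'|f(x')\,\mu(dx')$ be the distance operator.

**Definition 3.1 (Tree functions).** $\mathcal T$ is the smallest real algebra of functions on $\mathbb R^d$ that contains $1$ and is closed under $D$.

**Assumption 3.2 (Regularity).** The density is positive and $C^1$, with $\rho(x)\le Ce^{-|x|^2/C}$ and $|\nabla\log\rho(x)|\le C(1+|x|)$.

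**Assumption 3.3 (Asymmetry).** There are $f_1,\dots,f_d\in\mathcal T$ such that $(f_1(X),\dots,f_d(X))$ has a Lebesgue density when $X\sim\mu$.

Assumption 3.2 covers finite mixtures of nondegenerate Gaussians. Assumption 3.3 permits finite symmetry groups. It excludes rotation-invariant laws, whose tree functions are all radial.

**Proposition 3.4 (Gaussian laws).** Both assumptions hold for $N(0,\Sigma)$ whenever $\Sigma$ has distinct positive eigenvalues.

*Proof.* See Appendix B.1.

### 3.2 The Optimal Value: CDOT vs. Gromov–Wasserstein

**Theorem 3.5 (Value and dispersion).** Under Assumptions 3.2 and 3.3 there is $C$ such that, if $0<\sigma\le hL^{-C}$, then w.h.p.
$$L^{-C}\sigma^2h^2\le\mathcal R^\star\le L^{C}\sigma^2h^2,$$
and every optimal plan satisfies $\mathcal V(T)\ge L^{-C}\sigma h$.

*Proof.* See Appendix B.2.

The true matching has $\mathcal R(I)=\mathcal R_{\rm GW}(I)\asymp\sigma^2$. The relaxation therefore lowers the CDOT cost by a factor $n^{2/d}$, while raising the GW cost by a factor at least $h/\sigma$, up to logarithms.

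### 3.3 Sharp Thresholds

**Theorem 3.6 (Noise and accuracy).** Under Assumptions 3.2 and 3.3 there is $C$ for which the following hold.

**(Recovery).** If $\sigma\le n^{-1/d}L^{-C}$ and $\varepsilon\le n^{-4/d}L^{-C}$, then w.h.p. all $\varepsilon$-optimal plans and all their roundings have overlap $1-o(1)$.

**(Accuracy barrier).** If $0\le\sigma\le n^{-1/d}$, then w.h.p. there is a plan $T$ with $\mathcal R(T)\le n^{-4/d}L^C$ that has a unique rounding, and both $T$ and this rounding have overlap $o(1)$.

**(Noise barrier).** If $\sigma n^{1/d}\to\infty$, every estimator has expected overlap $o(1)$, even if it observes the coordinates.

*Proof.* See Appendix B.3.

The last part is a standard argument, included to cover our class of laws. The first two parts are new. Together with the Frank–Wolfe bound of Chung et al., the first shows that their algorithm recovers almost all pairs after $n^{1+4/d}L^{O(1)}$ iterations. The second shows that accuracy $n^{-1/d}$, which suffices for their risk bound, cannot certify any positive fraction of correct pairs. This remains true without noise.

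## 4. Collapse Under Rotational Symmetry

**Theorem 4.1 (Isotropic collapse).** Let $\mu=N(0,I_d)$ and $\sigma=n^{-\beta}$ with $0<\beta<1/6$. Then w.h.p. every optimal plan has overlap $o(1)$.

*Proof.* See Appendix B.4.

For $d\ge7$ and $1/d<\beta<1/6$, the overlap of the optimal plan thus tends to one for every fixed covariance with distinct eigenvalues, and to zero for the identity covariance. The isotropic problem is still solvable: Wang et al. (2022) recover almost all pairs for $\beta>1/d$, and all pairs for $\beta>2/d$.

The cause is that noise dilates the law by $\sqrt{1+\sigma^2}$. Every angular mode retained by a plan pays for this dilation, whereas averaging over spheres costs almost nothing.

## 5. Discussion

For asymmetric laws, convexity costs at most logarithmic factors in noise tolerance. Its costs appear in the accuracy needed to certify a matching and in its sensitivity to continuous symmetry.

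Our results concern $\alpha=1$, with both distance matrices on a common scale. They leave open exact recovery of all pairs, dimensions $d\le2$, and densities with sharp boundaries. The accuracy barrier concerns guarantees based on the objective value, so a particular solver may find the matching sooner. We do not claim that the exponent $1/6$ is sharp. Theorem 4.1 also concerns the plan itself and does not exclude that its rounding retains information.

## Appendix A. Useful Lemmas

Lemmas A.1 and A.2 construct plans of low cost. Lemmas A.3 and A.4 show that plans of sufficiently low cost concentrate on the truth.

### A.1 Cancelling Displacements in a Cube

Call a square matrix a *generator* if its off-diagonal entries are nonnegative and all its row and column sums vanish.

**Lemma A.1 (Two-sided cancellation).** Fix $C_0\ge1$. There is a power of two $R_0\ge4$ with the following property. Let $N\ge R_0$ be a power of two and $\Lambda=\{1,\dots,N\}^d$. Let $(p_i)$ be a finite family in $\Lambda$ in which each $q\in\Lambda$ occurs $n_q\in[K,C_0K]$ times, where $K>0$. Let $x_i,y_i$ be any points within distance $C_0$ of $p_i$.

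Suppose that $u_i\in\mathbb R^d$ vanishes unless $p_i\in(N/4,3N/4]^d$, and that
$$|u_i|\le s,\qquad\Big|\sum_{p_i\in U}u_i\Big|\le sKR^{d-1}\tag{1}$$
for every dyadic cube $U\subset\Lambda$ of side $R\in\{1,2,4,\dots,N\}$. Then there is a generator $G$ such that, for all $i$,
$$|(Gy)_i+u_i|+|(G^\top x)_i-u_i|=O(sN^{-1}\log^2N),\tag{2}$$
$$\sum_{k\ne i}(G_{ik}+G_{ki})(1+|p_i-p_k|^2)=O(s\log^2N).\tag{3}$$
All constants depend only on $d$ and $C_0$.

*Proof.* Let $R$ range over $R_0,2R_0,\dots,N$. The constants in Steps 1–3 are uniform in $R_0$ once it is large enough. Define
$$\omega_R(q)=1+\operatorname{dist}_\infty(q,\mathbb Z^d\setminus\Lambda)/R .$$
Between points at $\ell_\infty$-distance at most $R$, this weight changes by at most $1$, and hence by a factor at most $2$. As $R$ grows, $\omega_R$ decreases and $R\omega_R$ increases. Also $R\omega_R\le2N$.

**Step 1: A random walk with small drift.** Define a symmetric generator $S^R$ by
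$$S^R_{ik}=\frac{K\,(\omega_R(p_i)+\omega_R(p_k))}{n_{p_i}n_{p_k}R^{d+1}}\,\mathbf 1\{|p_i-p_k|_\infty<R\},\qquad i\ne k,$$
and let $S=\sum_RS^R$. We have
$$\sum_{k\ne i}S^R_{ik}=O(\omega_R(p_i)/R)\tag{4}$$
and
$$(S^Rp)_i=\frac{K}{n_{p_i}R^{d+1}}\sum_{q\in\Lambda,\ |q-p_i|_\infty<R}(\omega_R(p_i)+\omega_R(q))(q-p_i).$$
If $p_i$ is at distance at least $R$ from $\mathbb Z^d\setminus\Lambda$, the summation box is symmetric about $p_i$. We can then subtract $2\omega_R(p_i)$ from the weights, leaving weights of absolute value at most $1$. Otherwise the weights are already at most $5$. In both cases $(S^Rp)_i=O(1)$. Summing over $R$ gives
$$|(Sp)_i|=O(\log N),\qquad\sum_{k\ne i}S_{ik}(1+|p_i-p_k|^2)=O(N\log N).\tag{5}$$

**Step 2: Signed corrections.** For a dyadic cube $U$ of side $R$, let $I_U=\{i:p_i\in U\}$. The empirical covariance of $(p_i)_{i\in I_U}$ has all eigenvalues $\asymp R^2$. For large $R_0$, the same holds for the covariances $V_U^x$ and $V_U^y$ of the $x_i$ and $y_i$. Writing bars for means over $I_U$, put
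$$\beta_{U,k}=|I_U|^{-1}(V_U^y)^{-1}(y_k-\bar y_U),\qquad k\in I_U .$$
Then $\sum_k\beta_{U,k}=0$, $\sum_ky_k\beta_{U,k}^\top=I_d$, and $|\beta_{U,k}|=O(K^{-1}R^{-d-1})$.

Let $\Pi_R$ be the orthogonal projection onto families that are affine in $x_i$ on each $I_U$ of side $R$. For $i\in I_U$,
$$(\Pi_Rv)_i=\frac1{|I_U|}\sum_{k\in I_U}\phi(x_k)v_k,\qquad\phi(\zeta)=1+(x_i-\bar x_U)^\top(V_U^x)^{-1}(\zeta-\bar x_U).\tag{6}$$
Here $\phi=O(1)$ within distance $C_0$ of the convex hull of $U$, and $|\nabla\phi|=O(1/R)$. Let $\|v\|_x$ be the least $m$ such that
$$|v_i|\le m\,\omega_{R_0}(p_i)\quad\text{and}\quad|(\Pi_Rv)_i|\le m\,\omega_R(p_i)\qquad\text{for all }i,R .$$

Set $v^R=\Pi_{R/2}v-\Pi_Rv$, where $\Pi_{R_0/2}$ means the identity. On each $I_U$ of side $R$, the family $v^R$ is orthogonal to constants and to the coordinates of $x$. Define
$$H_x[v]_{ik}=\sum_R\ \sum_{U\text{ of side }R}\mathbf 1\{i,k\in I_U\}\,\langle v_i^R,\beta_{U,k}\rangle .$$
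The preceding identities show that $H=H_x[v]$ satisfies
$$H\mathbf 1=H^\top\mathbf 1=0,\qquad H^\top x=0,\qquad Hy=v-\Pi_Nv .\tag{7}$$
Since $|v_i^R|\le3\|v\|_x\omega_R(p_i)$ and $\omega_N\le2$,
$$|H_{ik}|=O(\|v\|_x)\,S_{ik}\quad(i\ne k),\qquad|(\Pi_Nv)_i|\le2\|v\|_x .\tag{8}$$
Define $\|\cdot\|_y$ and $H_y$ by exchanging $x$ and $y$.

**Step 3: The error created by the walk.** We claim that
$$\max_i|e_i|\le C_0\quad\Longrightarrow\quad\|Se\|_x+\|Se\|_y=O(1/R_0).\tag{9}$$
It suffices to prove $\|S^Re\|_x=O(1/R)$. By (4), $|(S^Re)_i|=O(\omega_R(p_i)/R)$. Together with (6), this handles the pointwise condition and all projections at scales $R'\le R$.

For a cube $U$ of side $R'>R$, take $\phi$ from (6) and put $\phi_k=\phi(x_k)\mathbf 1\{k\in I_U\}$. Symmetry gives
$$\sum_k\phi_k(S^Re)_k=-\frac12\sum_{k\ne l}S^R_{kl}(\phi_k-\phi_l)(e_k-e_l).$$
Contributing pairs inside $I_U$ have $|\phi_k-\phi_l|=O(R/R')$. Pairs leaving $I_U$ start in a boundary layer containing a fraction $O(R/R')$ of $I_U$. By (4), the projection is therefore
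$$O\big(\max_U\omega_R/R'\big)=O\big(\max_U\omega_{R'}/R\big).$$
This proves (9).

**Step 4: Positivity.** For $\kappa\ge0$, set
$$G=\kappa S+H_x[-u-\kappa S(y-p)]+H_y[u-\kappa S(x-p)]^\top .$$
By (8) and (9), there is $C_1$ independent of $R_0$ such that
$$|G_{ik}-\kappa S_{ik}|\le C_1(\|u\|_x+\|u\|_y+\kappa/R_0)S_{ik},\qquad i\ne k .$$
Fix $R_0\ge2C_1$ and take $\kappa=2C_1(\|u\|_x+\|u\|_y)$. Then $0\le G_{ik}\le2\kappa S_{ik}$ off the diagonal, so $G$ is a generator. By (7) and (8), entrywise,
$$Gy=-u+\kappa Sp+O(\kappa),\qquad G^\top x=u+\kappa Sp+O(\kappa).$$
In view of (5), it remains to show that $\kappa=O(sN^{-1}\log N)$.

Apply (6) to $u$. Replacing $\phi(x_k)$ by $\phi(p_k)$ changes the result by $O(s/R)$. Now telescope $\phi(p_k)$ along the centers of the dyadic subcubes of $U$ containing $p_k$. By (1), the cubes of each side $R'\le R$ contribute to the sum at most
$$(R/R')^d\cdot O(R'/R)\cdot sK(R')^{d-1}=O(sKR^{d-1}).$$
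Thus $|(\Pi_Ru)_i|=O(sR^{-1}\log N)$. On a cube of side $R$ meeting the support of $u$, we have $\omega_R\ge N/(4R)$. On all other cubes the projection vanishes. Together with $|u_i|\le s$, this gives $\|u\|_x=O(sN^{-1}\log N)$. The same argument applies to $\|u\|_y$. ∎

### A.2 Assembling a Plan

Suppose Assumption 3.2 holds, and define the local spacing $\ell(x)=(n\rho(x))^{-1/d}$. Then $\ell\ge ch$, and since $d\ge3$,
$$\mathbb E\,\ell(X)^2=h^2\int\rho^{1-2/d}=O(h^2).$$

W.h.p. all $x_i$ lie in a ball of radius $O(\sqrt L)$. Tile space by cubes $Q$ of side $1/L$, and keep those meeting this ball. On the concentric double $2Q$, the density is within a factor $2$ of its central value $\rho_Q$. Choose $N_Q\in2^{\mathbb Z}$ such that
$$r_Q:=\frac2{LN_Q}\in\big[L^5(n\rho_Q)^{-1/d},\ 2L^5(n\rho_Q)^{-1/d}\big).$$
Take $R_0$ from Lemma A.1 with $C_0=16+\sqrt d$, and call $Q$ *dense* if $N_Q\ge R_0$. On the other cubes, $\ell\ge cL^{-6}$.

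For dense $Q$, divide $2Q$ into $N_Q^d$ *cells* of side $r_Q$. There are $O(n)$ cells in total. By Chernoff's inequality, w.h.p. each contains between $K_Q$ and $16K_Q$ sample points, where $K_Q=n\rho_Qr_Q^d/4$.

Call a family $(\xi_i)$ *$\delta$-balanced* if $|\xi_i|\le\delta$ for all $i$ and
$$\Big|\sum_{x_i\in U\cap Q}\xi_i\Big|\le\delta K_QR^{d-1}$$
for every dense $Q$ and every dyadic subcube $U\subset2Q$ of side $Rr_Q$, $R\ge1$.

Conditionally on the $x_i$, a Gaussian union bound shows that w.h.p. all the corresponding sums of the $z_i$ are $O(\sqrt{LK_QR^d})$. Hence
$$(\sigma z_i)\text{ is w.h.p. }\sigma L\text{-balanced.}\tag{10}$$

**Lemma A.2 (Balanced displacements are cheap).** W.h.p. the following holds for all $\delta\le L^2h$ and all $\delta$-balanced $\xi$. Between the clouds $x_i$ and $y_i=x_i+\xi_i$ there is a plan $T$ with
$$\min_iT_{ii}\ge1-O(1/L),\qquad\mathcal R(T)\lesssim\delta^2h^2 .$$

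*Proof.* For each dense $Q$, apply Lemma A.1 to the indices with $x_i\in2Q$, measuring lengths in units of $r_Q$. Take $p_i$ to be the center of the cell containing $x_i$, and take
$$u_i=\xi_i\mathbf 1\{x_i\in Q\}/r_Q,\qquad s=\delta/r_Q=O(L^{-3}).$$
Extend the resulting generator $G_Q$ by zero, and put $T=I+\sum_QG_Q$. The cubes $2Q$ have bounded overlap and $\log N_Q=O(L)$. Thus (3) shows that $T$ is a plan with the stated diagonal.

On $2Q$, both $r_Q$ and $1/N_Q$ are $\lesssim\ell$. Outside the dense cubes, the uncancelled displacement is at most $\delta\lesssim\delta\ell$. Therefore (2) and (3) give
$$|(Ty)_i-x_i|\lesssim\delta\ell(x_i),\qquad\sum_kT_{ik}|y_k-x_i|^2\lesssim\delta\ell(x_i),\qquad\sum_kT_{ik}|y_k-x_i|\lesssim\delta .\tag{11}$$
The same bounds hold for the displacements $x_k-y_j$ under column $j$ of $T$, with $\ell(x_j)$ on the right.

For $v\ne0$ we have the elementary inequality
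$$0\le|v+w|-|v|-\frac{\langle v,w\rangle}{|v|}\le\frac{|w|^2}{2|v|}.\tag{12}$$
We compare both sums in
$$nE(T)_{ij}=\sum_kT_{kj}|x_i-x_k|-\sum_kT_{ik}|y_k-y_j|$$
with $|x_i-y_j|$. If $|x_i-x_j|\ge2\delta$, use (12) and the first two bounds in (11). Otherwise use the third bound and $\delta\lesssim\ell$. This gives $n|E(T)_{ii}|\lesssim\delta$ and
$$n|E(T)_{ij}|\lesssim\delta\,(\ell(x_i)+\ell(x_j))(1+|x_i-x_j|^{-1}),\qquad i\ne j .$$
Since $d\ge3$ and $\rho$ is bounded, $\sup_x\mathbb E|x-X|^{-2}<\infty$. The factor multiplying $\delta$ therefore has second moment $O(h^2)$, and it does not depend on $\xi$. Markov's inequality gives $\mathcal R(T)\lesssim\delta^2(h^2+1/n)\lesssim\delta^2h^2$. ∎

### A.3 Rigidity

Each $f\in\mathcal T$ has a finite expression in terms of $1$, linear combinations, products and $D$. Fix one. Replacing $D$ by $A$ or $B$, and multiplying entrywise, gives vectors $f^x,f^y\in\mathbb R^n$. Define
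$$\partial_T(f)=\|f^x-Tf^y\|_1+\|f^y-T^\top f^x\|_1,\qquad q_T(f)=\frac1n\sum_{i,j}T_{ij}(f_i^x-f_j^y)^2 .$$

**Lemma A.3 (Tree functions are nearly preserved).** Suppose Assumption 3.2 holds and $\sigma\le1$. For each $f\in\mathcal T$, w.h.p.
$$\|f^x\|_\infty+\|f^y\|_\infty\lesssim1,\qquad\max_i|f_i^x-f(x_i)|\lesssim n^{-1/2},\qquad\|f^x-f^y\|_\infty\lesssim\sigma,\tag{13}$$
and, simultaneously for all plans,
$$\partial_T(f)+q_T(f)\lesssim\mathcal R(T)^{1/2},\qquad q_T(f)\lesssim\mathcal R_{\rm GW}(T).\tag{14}$$

*Proof.* We use induction on the expression. Tree functions have polynomial growth, and w.h.p. all $|x_i|$ and $|z_i|$ are $O(\sqrt L)$. Hoeffding's inequality, applied conditionally on $x_i$ after truncation at this radius, gives
$$\max_i\Big|\frac1n\sum_k|x_i-x_k|f(x_k)-Df(x_i)\Big|\lesssim n^{-1/2}.$$
Together with $n|A_{ij}-B_{ij}|\lesssim\sigma$, this yields (13).

For (14), constants and linear combinations are immediate. Write $a=f^x$ and $b=f^y$. Double stochasticity gives
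$$q_T(f)=\langle a,a-Tb\rangle_n+\langle b,b-T^\top a\rangle_n\lesssim\partial_T(f).$$
The identity $a_i^2-b_j^2=2a_i(a_i-b_j)-(a_i-b_j)^2$ and its counterpart with $a,b$ exchanged then give $\partial_T(f^2)\lesssim\partial_T(f)$. Polarization handles products. Next,
$$Aa-TBb=A(a-Tb)+E(T)b,\qquad Bb-T^\top Aa=B(b-T^\top a)-E(T)^\top a,$$
so $\partial_T(Df)\lesssim\partial_T(f)+\mathcal R(T)^{1/2}$. This proves the first bound.

For the second, $q_T(fg)\lesssim q_T(f)+q_T(g)$. Jensen's inequality applied to
$$(Aa)_i-(Bb)_j=\frac1n\sum_{k,l}T_{kl}\big(|x_i-x_k|a_k-|y_j-y_l|b_l\big)$$
gives $q_T(Df)\lesssim q_T(f)+\mathcal R_{\rm GW}(T)$. ∎

Under Assumption 3.3, set $\Phi=(D1,f_1,\dots,f_d)$. From now on, write $a_i=\Phi_i^x$ and $b_i=\Phi_i^y$, and let $q_T=n^{-1}\sum_{i,j}T_{ij}|a_i-b_j|^2$.

**Lemma A.4 (Separation).** If $\sigma\le hL^{-C}$ with $C$ large enough, then w.h.p. all but $o(n)$ indices $i$ satisfy
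$$\frac\sigma L\le|a_i-b_i|\le\frac h{2L}\le\min_{j\ne i}|a_i-b_j| .\tag{15}$$

*Proof.* Let $\nu$ be the law of $W=(f_1(X),\dots,f_d(X))$. By a union bound,
$$\mathbb P\Big(\min_{j\ne1}|\Phi(x_1)-\Phi(x_j)|\le h/L\Big)\le\mathbb E\min\big\{1,\ n\,\nu(\{w:|w-W|\le h/L\})\big\}.$$
The right side tends to zero by Lebesgue differentiation and dominated convergence. Since $d\ge3$, the errors in (13) are $o(h/L)$. This gives the last two inequalities in (15) for all but $o(n)$ indices.

The first inequality is trivial if $\sigma=0$. Otherwise, (12) and the law of large numbers give
$$\frac1{\sigma n}\sum_k\big(|y_1-y_k|-|x_1-x_k|\big)\longrightarrow\langle z_1,\nabla D1(x_1)\rangle$$
in probability, since the Taylor remainder has expectation $O(\sigma)$. The function $D1$ is strictly convex, so the limit is almost surely nonzero. The left side is the first coordinate of $(b_1-a_1)/\sigma$. Exchangeability and Markov's inequality finish the proof. ∎

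## Appendix B. Proofs

### B.1 Proof for Proposition 3.4

Assumption 3.2 is immediate. Rotate so that $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1>\dots>\lambda_d$.

Every tree function is even in each coordinate. It also extends to an entire function with polynomial growth on each strip $|\operatorname{Im}x|\le R$. This follows by induction from $Df(x)=\int|v|f(x-v)\rho(x-v)\,dv$, since $|\rho(x)|\le C_R\,\rho(\operatorname{Re}x)$ on the strip. It therefore suffices to find $d$ tree functions whose Jacobian determinant is nonzero at one point. By analyticity it is then nonzero almost everywhere, which implies Assumption 3.3.

For $f\in\mathcal T$ with $\mathbb Ef(X)=0$, put $M_f=\mathbb E[f(X)XX^\top]$. These matrices form a linear space $\mathcal M$, which is closed because it is finite-dimensional. As $t\to\infty$,
$$t^{-1}D1(t\theta)\to|\theta|,\qquad t\,Df(t\theta)\to\frac1{2|\theta|}\Big(\operatorname{tr}M_f-\frac{\theta^\top M_f\theta}{|\theta|^2}\Big)$$
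in $C^1_{\rm loc}(\mathbb R^d\setminus\{0\})$. To see the second limit, write $t\,Df(t\theta)=t^2\,\mathbb E[f(X)|\theta-X/t|]$. Expand the norm and its gradient to second order on $|X|\le t|\theta|/2$. The terms of order zero and one have mean zero, and the complementary event has exponentially small probability.

Consequently, if $M_f=e_ke_k^\top$, the tree function $F_k=(D1)^2(1-2\,D1\cdot Df)$ satisfies
$$t^{-2}F_k(t\theta)\to\theta_k^2\quad\text{in }C^1_{\rm loc}(\mathbb R^d\setminus\{0\}).\tag{16}$$

We construct $F_1,\dots,F_d$ in order. Given $F_j$ for $j<k$, set
$$F=(D1)^2-\sum_{j<k}F_j,\qquad\text{so that}\qquad F(\theta)=\sum_{j\ge k}\theta_j^2+o(|\theta|^2)\quad\text{as }|\theta|\to\infty .$$
Under the probability measure proportional to $F^{2m}\mu$, the vector $X/\sqrt m$ has density proportional to $W_m^m$, where
$$W_m(\theta)=\big(F(\sqrt m\,\theta)/m\big)^2e^{-\theta^\top\Sigma^{-1}\theta/2}.$$
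These functions have a common Gaussian envelope and converge uniformly to $(\sum_{j\ge k}\theta_j^2)^2e^{-\theta^\top\Sigma^{-1}\theta/2}$. Since the eigenvalues are distinct, the only maximizers of this limit are $\pm2\sqrt{\lambda_k}\,e_k$. By Laplace's method, the second-moment matrix of $X/\sqrt m$ tends to $4\lambda_ke_ke_k^\top$.

Taking $f=F^{2m}/\mathbb EF^{2m}-1$, we obtain $M_f/m\to4\lambda_ke_ke_k^\top$. Hence $e_ke_k^\top\in\mathcal M$, which supplies $F_k$. Finally, (16) shows that the Jacobian determinant of $(F_1,\dots,F_d)$ is nonzero at $t(1,\dots,1)$ for large $t$. ∎

### B.2 Proof for Theorem 3.5

Lemma A.2 and (10) give $\mathcal R^\star\lesssim\sigma^2h^2$ for all $0\le\sigma\le h$.

For the lower bound, let $T$ be any plan and let $i$ satisfy (15). For $j\ne i$,
$$|b_j-b_i|\le2|a_i-b_j|\le(4L/h)|a_i-b_j|^2 .$$
Since $a_i-b_i=a_i-(Tb)_i+\sum_{j\ne i}T_{ij}(b_j-b_i)$, averaging over these indices gives
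$$\frac\sigma{2L}\le\frac1n\sum_i|a_i-(Tb)_i|+\frac{4L}h\,q_T .\tag{17}$$
By (14), the right side is $\lesssim\mathcal R(T)^{1/2}/h$. Thus $\sigma^2h^2\lesssim\mathcal R^\star$.

If $T$ is optimal, the first term on the right of (17) is $\lesssim\sigma h$, and hence is $o(\sigma/L)$. Therefore $\sigma h\lesssim q_T\lesssim\mathcal R_{\rm GW}(T)$. Subtracting $\mathcal R(T)\lesssim\sigma^2h^2$ proves the dispersion bound. ∎

### B.3 Proof for Theorem 3.6

**(Recovery).** By (14) and (15), there is $C_1$ such that, w.h.p. and for all plans,
$$1-\operatorname{ov}(T)\le o(1)+(2L/h)^2q_T\le o(1)+L^{C_1}h^{-2}\mathcal R(T)^{1/2}.$$
An $\varepsilon$-optimal plan has $\mathcal R(T)\le L^{C_2}\sigma^2h^2+\varepsilon$ by Appendix B.2. For $C$ large in terms of $C_1$ and $C_2$, its overlap is $1-o(1)$.

If $P$ is a rounding of $T$, then
$$\operatorname{ov}(T)\le n^{-1}\operatorname{tr}(P^\top T)\le\operatorname{ov}(P)+1-\operatorname{ov}(T).$$
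Hence $\operatorname{ov}(P)\ge2\operatorname{ov}(T)-1=1-o(1)$.

**(Accuracy barrier).** For each dense $Q$, divide each of its cells that lies in $Q$ into equal subcubes of side between $Lh$ and $2Lh$. Let $\varsigma$ permute cyclically the indices of the sample points in each subcube, and fix all other indices.

There are $O(L^{d/2}/(Lh)^d)=o(n)$ subcubes, and each contributes at most one fixed point. The nondense cubes contain $o(n)$ points w.h.p., since $\mathbb P(\ell(X)\ge cL^{-6})\to0$. Thus $\varsigma$ has $o(n)$ fixed points.

Put $\xi_i=y_{\varsigma(i)}-x_i$. Then $|\xi_i|\le2\sqrt d\,Lh+\sigma L\le L^2h$. Each set $U\cap Q$ in the definition of balance is a union of the subcubes, so the sum of $\xi_i$ over it equals the sum of $\sigma z_i$. By (10), $\xi$ is $L^2h$-balanced.

Apply Lemma A.2 and restore the labels of the second cloud. This gives a plan with
$$\mathcal R(T)\lesssim h^4,\qquad T_{i,\varsigma(i)}\ge1-O(1/L)\quad\text{for all }i .$$
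Each row has its unique maximum at $\varsigma(i)$, so $\varsigma$ is the unique rounding. Both overlaps are $o(1)$.

**(Noise barrier).** Fix an integer $M$ and an index $i$. Let $J$ consist of $i$ and the indices of the $M-1$ nearest neighbors of $x_i$. These points lie within $O_{\mathbb P}(h)$ of $x_i$. Replacing $y_k$ by $x_i+\sigma z_k$ for all $k\in J$ therefore changes the joint law by $o(1)$ in total variation.

After this replacement, the $y_k$ with $k\in J$ are exchangeable given the first cloud and the remaining points of the second. Since their labels are uniformly shuffled, any estimator identifies the partner of $x_i$ with probability at most $1/M$. Average over $i$ and let $M\to\infty$. ∎

### B.4 Proof for Theorem 4.1

Put $\tau=\sqrt{1+\sigma^2}-1$ and $x_i'=y_i/(1+\tau)$. The $x_i'$ form a standard Gaussian sample, and $B=(1+\tau)A'$, where $A'$ is their normalized distance matrix. We never use independence between the two samples. Let $\eta=Ln^{-1/3}$. The hypothesis gives $\eta=o(\tau)$ and $\tau\to0$.

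**Step 1: Averaging over shells.** Divide space into spherical shells of width $n^{-1/3}$. Let $P$ be the matrix that averages over indices whose points $x_i$ lie in the same shell. It is both a plan and an orthogonal projection.

Let $\psi(r,r')$ be the mean distance between independent uniform points on concentric spheres of radii $r,r'$. This function is symmetric and $1$-Lipschitz in each variable. Set $F_{ij}=\psi(|x_i|,|x_j|)/n$.

Condition on the radii, which are w.h.p. all $O(\sqrt L)$. The directions remain independent and uniform. If the shell of $j$ has $m$ points, then $n(AP-F)_{ij}$ has conditional second moment $O(n^{-2/3}+L/m)$. There are $O(n^{1/3}\sqrt L)$ nonempty shells, so the conditional mean of $\|AP-F\|_F^2$ is $O(L^{3/2}n^{-2/3})$. Also $\|PF-F\|_F\le n^{-1/3}$.

Thus w.h.p. each of $AP$, $PA$, $PF$ and $FP$ is within $\eta$ of $F$ in Frobenius norm. The same holds for the matrices $A',P',F'$ of the second sample.

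**Step 2: Optimal plans have a nearly radial residual.** We use the following result of Bobkov and Ledoux (2019, Section 6): for a fixed log-concave law $\nu$ on $\mathbb R$, its empirical measure satisfies $\mathbb EW_2^2(\hat\nu_n,\nu)=O(n^{-1}\log n)$. The law of $|x_1|$ is log-concave. Hence the permutation matrix $J$ matching the two samples by radial rank satisfies $\|FJ-JF'\|_F\le\eta$ w.h.p.

For $T_0=PJP'$, Step 1 gives
$$\|AT_0-T_0A'\|_F\le\|P(FJ-JF')P'\|_F+O(\eta)=O(\eta).$$
Since $\|A'\|_F=O(1)$ w.h.p., it follows that $\mathcal R^\star=O(\tau^2)$.

Let $T$ be any optimal plan and $E=E(T)$. By Step 1, $\|E(PTP')-PEP'\|_F=O(\eta)$. Optimality therefore gives $\|PEP'\|_F\ge\|E\|_F-O(\eta)$. By Pythagoras,
$$\|E-PEP'\|_F^2=\|E\|_F^2-\|PEP'\|_F^2=O(\eta\tau)=o(\tau^2).\tag{18}$$

**Step 3: Angular correlations vanish.** Let $\mathcal H\subset L^2(\mu)$ consist of the functions with mean zero on almost every centered sphere. The operator $D$ is self-adjoint and Hilbert–Schmidt. It commutes with rotations, so it preserves $\mathcal H$.

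It is also injective on $\mathcal H$. Indeed, $\iint|x-x'|\,d\nu\,d\nu<0$ for every nonzero finite signed measure $\nu$ of total mass zero and finite first absolute moment (Székely and Rizzo, 2013). Thus $\mathcal H$ has an orthonormal basis of eigenfunctions with nonzero eigenvalues. The identity $f=Df/\lambda$ shows that each grows at most linearly.

Take two such eigenfunctions $f,g$, with eigenvalues $\lambda,\lambda'$, and write $\mathbf f=(f(x_i))$ and $\mathbf g=(g(x_i'))$. Second-moment bounds give
$$\|A\mathbf f-\lambda\mathbf f\|_2+\|A'\mathbf g-\lambda'\mathbf g\|_2=O_{\mathbb P}(n^{-1/2}).$$
Conditioning on the radii as in Step 1 gives $\|P\mathbf f\|_2=o_{\mathbb P}(1)$. Together with (18) and $\|E\|_F=O(\tau)$, this yields
$$\big(\lambda-(1+\tau)\lambda'\big)\langle\mathbf f,T\mathbf g\rangle_n=\langle\mathbf f,E\mathbf g\rangle_n+O_{\mathbb P}(n^{-1/2})=o_{\mathbb P}(\tau).$$
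For large $n$, the first factor has absolute value at least $c\tau$, whether or not $\lambda=\lambda'$. Hence $\langle\mathbf f,T\mathbf g\rangle_n\to0$ in probability, uniformly over optimal plans. Plans are contractions, so approximation in $L^2(\mu)$ and the law of large numbers extend this conclusion to all $f,g\in\mathcal H$.

**Step 4: Overlap.** Divide $\mathbb R^d$ into $M$ congruent wedges according to the angle in the first two coordinates. For each wedge $W$, apply Step 3 with $f=g=\mathbf 1_W-1/M$. The mass of the coupling $T/n$ on $W\times W$ tends to $1/M^2$. Its total mass on pairs sharing a wedge therefore tends to $1/M$.

Since $\sigma\to0$, all but $o_{\mathbb P}(n)$ true pairs share a wedge. Thus $\operatorname{ov}(T)\le1/M+o_{\mathbb P}(1)$, uniformly over optimal plans. Letting $M\to\infty$ completes the proof. ∎
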